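# Renewal Likelihood Ratios: How Much of the Likelihood Table Does Green Simulation Need?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

When experiments are expensive, green simulation reuses trajectories from $k$ historical process models through the mixture likelihood ratio (MLR). Its weights require a $k\times k$ table, holding the likelihood of every trajectory under every model. We ask how much of this table must be read when the target is itself one of the historical models, as it is in policy gradient methods. We give an exactly unbiased estimator that reads $(r+2)k$ entries in expectation and shares no work between targets. Averaged over targets, its worst-case variance is at most $1+2/r$ times that of MLR. No overlap, smoothness or dimension condition is needed, and the order $1/r$ is optimal. Individual targets behave differently. Suppose that MLR has risk $v$ and the budget is linear. Then the optimal mean squared error is of order $v^{2/3}$ if a fixed fraction of targets may be excepted, and of order one otherwise. We also determine both trade-offs for larger budgets.

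**Keywords** Green simulation · Policy gradient · Multiple importance sampling · Balance heuristic · Renewal theory · Query complexity

## 1 Introduction

In biopharmaceutical manufacturing, a single real or simulated batch is costly, so a control algorithm should learn from the batches it has already observed. The green simulation assisted policy gradient (GS-PG) method of Zheng, Xie and Feng (2021) does this with the MLR estimator, which weights each historical trajectory by its target likelihood divided by its mixture likelihood. The mixture is useful because it can cover a target that no other individual model covers. Its drawback is the quadratic number of likelihoods involved. GS-PG stores them in a table, and still spends time quadratic in the size of the reuse set at each iteration.

This table has a feature that a general importance sampling problem lacks: *the target is one of its rows*. In online reinforcement learning (RL), every historical policy was once the target. In offline Bayesian RL, target and historical models come from the same posterior. We ask whether this feature makes most of the table unnecessary. Our contributions are as follows.

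- We introduce the renewal likelihood ratio (RLR) estimator, in which the weight of a trajectory is proportional to the number of random likelihood evaluations spent on it. It is nonnegatively weighted, exactly unbiased and of linear cost.
- We prove that, on average over historical targets, $O(k/\varepsilon)$ evaluations attain the MLR risk up to a factor $1+\varepsilon$. This holds for every family of models, and the cost is optimal for unbiased weighting.
- We prove upper and lower bounds for individual targets. They reveal an intermediate regime between the average case and the worst case.

Table 1 summarizes the results for bounded scenario gradients, MLR risk $v$ and $1\le r\le 1/v$.

**Table 1:** Accuracy attainable with $O(rk)$ likelihood evaluations. The middle row is tight for bounded $r$ and for $r\ge\ln k$, and within a factor $(\ln k)^{1/3}$ in between.

| Guarantee | Mean squared error | Loss relative to MLR at linear cost, $v\asymp1/k$ |
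|---|---|---|
| Average over targets | $v\,(1+O(1/r))$ | constant |
| All but a fixed fraction of targets | $\Theta(v^{2/3}r^{-1/3})$ | $k^{1/3}$ |
| Every target | $\Theta(1/r)$ | $k$ |

Section 2 reviews related work and Section 3 states the problem. Section 4 develops the RLR estimator for the online and offline settings. Section 5 establishes the optimal trade-offs, and Section 6 concludes. Proofs are in the appendices.

## 2 Literature Review

MLR is the balance heuristic of Veach and Guibas (1995), which Feng and Staum (2017) brought to repeated simulation experiments. Its cost remains a concern. Montenegro et al. (2026) list the evaluation of every trajectory under every policy among their reasons for avoiding it.

Several cheaper schemes exist. Elvira et al. (2015) split the proposals into groups and obtain a variance between those of individual and mixture weighting. Elvira et al. (2016) choose the groups after seeing the samples, which introduces bias. Medina-Aguayo and Everitt (2019) and West et al. (2020) form mixtures over randomly selected proposals, and Hedstrom et al. (2026) use stochastic pairwise weights. To our knowledge, no previous linear-cost scheme is guaranteed to be within a constant factor of the full mixture for arbitrary families, even on average over targets.

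The closest algorithmic idea is the coverage algorithm of Karp, Luby and Madras (1989). It estimates the volume of a union of $k$ sets by counting random membership tests until one succeeds, at cost $O(k/\varepsilon^2)$ for relative error $\varepsilon$. Bringmann et al. (2024) proved that this cost is optimal. The last row of Table 1 is an importance sampling counterpart of those results. Our main contribution is the first two rows.

We also draw on other established ideas. Waiting times estimate reciprocal probabilities in Neu and Bartók (2013), and sums are stopped at a threshold in Dagum et al. (2000). Moka et al. (2019) study unbiased reciprocal means. Lew et al. (2022) use an exact draw of a latent variable to estimate a reciprocal marginal density. The renewal identities below are classical (Asmussen 2003), and the overshoot bound is due to Lorden (1970).

## 3 Trajectory Reuse with a Likelihood Budget

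### 3.1 The MLR Benchmark

The reuse set consists of trajectory densities $p_1,\dots,p_k$, each specified by policy and model parameters. Write $S=\sum_jp_j$. For a target density $p$ with scenario gradient $g$, we wish to estimate $\nabla\mu=\int pg$. We make the following assumptions.

**A.1** (Independence) Given the models, the trajectories $\tau_i\sim p_i$ are independent.

**A.2** (Coverage) We have $p=0$ wherever $S=0$. This is automatic when $p$ is in the reuse set.

**A.3** (Envelope) There is a function $\Gamma$, common to all targets considered, with $\|g\|\le\Gamma$ and $\int p\Gamma^2<\infty$.

Zheng et al. (2021) also use A.1 in their variance analysis. It holds for predetermined policies and for independent posterior draws. It can fail when policies are learned from the reused trajectories (Eckman and Feng 2018; Montenegro et al. 2026), and we do not treat that dependence. We take one trajectory per model. Averaging $n$ independent replications multiplies costs by $n$ and divides variances by $n$.

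With $w=p/S$, define

$$\widehat{\nabla\mu}^{\rm MLR}=\sum_{i=1}^kw(\tau_i)g(\tau_i),\qquad M(p)=\int\frac{p^2\Gamma^2}{S}.\tag{1}$$

The total variance of MLR is at most $M(p)$. Equality holds when $g$ is $\Gamma$ times an independent fair sign, as can occur with reward noise. We therefore call $M(p)$ the *MLR risk*.

No unbiased weighting has smaller risk. By an unbiased weighting we mean weights $W_i$, computed from likelihoods and independent randomness, such that $\mathbb E\sum_iW_if(\tau_i)=\int pf$ for all $p$-integrable $f$. Taking $f=w\Gamma^2$ gives

$$\sum_i\mathbb E\big[W_i^2\Gamma(\tau_i)^2\big]=M(p)+\sum_i\mathbb E\big[(W_i-w(\tau_i))^2\Gamma(\tau_i)^2\big].\tag{2}$$

The left side is the variance in the fair-sign case. For $\Gamma\equiv1$ and target $p_t$, we write $v_t=\int p_t^2/S\in[1/k,1]$.

### 3.2 The Cost Model

A *procedure* receives the target index $t$ and the outputs $g(\tau_1),\dots,g(\tau_k)$. It may then request entries $p_j(\tau_i)$, adaptively and at random. Trajectories are otherwise opaque, no new experiment may be run, and other computation is free. A procedure *serves* target $t$ with budget $Q$ and error $\varepsilon$ if it makes at most $Q$ requests in expectation and has mean squared error at most $\varepsilon$.

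## 4 Renewal Likelihood Ratio Assisted Policy Gradient Estimation

Algorithm 1 adds up the likelihoods of randomly chosen models until the total reaches $r$ times the target likelihood.

> **Algorithm 1: RLR Policy Gradient Estimation at Level $r>0$**
>
> For $i=1,\dots,k$, independently:
> 1. Draw $V\sim{\rm Unif}(0,1)$. Set $y\leftarrow Vp_i(\tau_i)$ and $N_i\leftarrow0$.
> 2. While $y<r\,p(\tau_i)$, draw $J$ uniformly from $\{1,\dots,k\}$ and set $y\leftarrow y+p_J(\tau_i)$, $N_i\leftarrow N_i+1$.
>
> Return $\displaystyle\widehat{\nabla\mu}^{\rm RLR}=\frac1{rk}\sum_{i=1}^kN_i\,g(\tau_i)$.

Step 1 is what removes the bias. Given a trajectory $\tau$ from the mixture, its generating index is $i$ with probability $p_i(\tau)/S(\tau)$. Its own likelihood is thus a size-biased version of the increments in Step 2, and a uniform fraction of it starts the renewal process in equilibrium.

**Lemma 1.** *Let $A,A_1,A_2,\dots$ be i.i.d. and nonnegative with mean $m\in(0,\infty)$. Put $Y_l=A_1+\dots+A_l$ and $U(y)=\sum_{l\ge0}\mathbb P(Y_l<y)$. Independently, let $A^*$ have the size-biased law of $A$ and let $V$ be uniform on $(0,1)$. For $\lambda\ge0$, set $N=\#\{l\ge0:VA^*+Y_l<\lambda\}$. Then:*

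*(a) $m\,\mathbb E\min(N,L)=\mathbb E\min(Y_L,\lambda)$ for every integer $L\ge1$, and $\mathbb EN=\lambda/m$.*

*(b) $m\operatorname{Var}N\le2\lambda\,\mathbb EA^2/m^2$.*

*(c) For $a>0$ and $y\ge0$,*
$$U(y)\le\frac{y+a}{\mathbb E\min(A,a)},\qquad m\,\mathbb EN^2\le\frac{\lambda^2+2a\lambda}{\mathbb E\min(A,a)}.$$

Define the collision probability and the capped mixture by

$$\kappa=\frac{\sum_jp_j^2}{S^2}\le1,\qquad S^{(a)}=\sum_j\min(p_j,ap).$$

**Theorem 1** (Arbitrary Target). *The RLR estimator is unbiased and uses $(r+2)k$ likelihood evaluations in expectation. With $\Delta(p)=\frac2r\int p\kappa\Gamma^2$,*

$$\mathbb E\big\|\widehat{\nabla\mu}^{\rm RLR}-\widehat{\nabla\mu}^{\rm MLR}\big\|^2\le\Delta(p),\qquad \operatorname{Tr}\operatorname{Var}\widehat{\nabla\mu}^{\rm RLR}\le M(p)+\Delta(p).$$

*For every $a>0$, its total variance is also at most $(1+2a/r)\int p^2\|g\|^2/S^{(a)}$.*

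For $\Gamma\equiv1$ this gives error at most $v_t+2/r$ for every target. The last bound shows that RLR retains the $1/k$ rate under the online selection rule of GS-PG. That rule, with threshold $c>1$, implies the hypothesis below.

**Proposition 1.** *If $\int p^2\|g\|^2/p_j\le c\int p\|g\|^2$ for all $j$, then*
$$\operatorname{Tr}\operatorname{Var}\widehat{\nabla\mu}^{\rm RLR}\le\frac{(1+2/\sqrt r)(c+1/\sqrt r)}{k}\int p\|g\|^2.$$

Our main result needs no selection rule. When targets come from the reuse set, we have the pointwise identity

$$\sum_{t=1}^kp_t\,\kappa=\sum_{t=1}^k\frac{p_t^2}{S}.\tag{3}$$

The left side measures how hard the denominators are to estimate, and the right side measures the error that MLR makes anyway. Denominators are hard to estimate only where a few models dominate, and there MLR is inaccurate for those same models.

**Theorem 2** (Historical Targets). *For any $p_1,\dots,p_k$, let the subscript $t$ denote estimation with target $p_t$. Then*

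$$\sum_t\mathbb E\big\|\widehat{\nabla\mu}^{\rm RLR}_t-\widehat{\nabla\mu}^{\rm MLR}_t\big\|^2\le\frac2r\sum_tM(p_t),\qquad
\sum_t\operatorname{Tr}\operatorname{Var}\widehat{\nabla\mu}^{\rm RLR}_t\le\Big(1+\frac2r\Big)\sum_tM(p_t).$$

If all $k$ targets are wanted, the full table also costs $k$ entries per target. Theorem 2 removes the need for this amortization: a single randomly chosen target is handled at linear cost with nothing precomputed.

### 4.1 RLR for the Online RL Setting

Gradient variance enters stochastic gradient bounds through a sum weighted by the learning rates. RLR nearly preserves the MLR bound on this sum, however the models are ordered.

**Corollary 1.** *At iteration $k\le K$, let the target be $p_k$ and the reuse set be $\{p_1,\dots,p_k\}$, with MLR risk $M_k$. For $\eta_1\ge\dots\ge\eta_K\ge0$,*
$$\sum_{k=1}^K\eta_k\operatorname{Tr}\operatorname{Var}\widehat{\nabla\mu}^{\rm RLR}_k\le\Big(1+\frac4r\Big)\sum_{k=1}^K\eta_kM_k.$$

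### 4.2 RLR for the Offline RL Setting

In the offline setting the posterior supplies the averaging, so the guarantee applies to a single gradient estimate.

**Corollary 2.** *Fix the policy, and let $p_1,\dots,p_k$ correspond to i.i.d. posterior draws. Let the target be $p=B^{-1}\sum_{b=1}^Bp_b$, where $B\le k$. Then RLR uses at most $(r+B+1)k$ evaluations in expectation, and*
$$\mathbb E\Big[\operatorname{Tr}\operatorname{Var}\big(\widehat{\nabla\mu}^{\rm RLR}\mid p_1,\dots,p_k\big)\Big]\le\Big(1+\frac{2B}r\Big)\mathbb E M(p).$$

Thus $O(B)$ evaluations per trajectory give a constant factor. This is the order of the cost of the numerator alone.

## 5 Optimal Trade-offs between Likelihood Cost and Accuracy

Throughout this section $\Gamma\equiv1$.

### 5.1 Guarantees for Individual Targets

The average in Theorem 2 can be dominated by a few targets with large risk. To control the others, we show that capping the mixture at the target's likelihood rarely removes most of it. Let $\rho_t=\sum_j\min(p_j,p_t)/S$.

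**Lemma 2.** *For every $u>0$, we have $\frac1k\sum_t\mathbb P_{\tau\sim p_t}(\rho_t(\tau)\le u)\le u$.*

Algorithm 2 first runs a short scan. It then spends the larger budget on the target mass that the short scan missed.

> **Algorithm 2: Two-Stage RLR Estimation**
>
> **Input:** a target $p=p_t$, a risk level $v\in[1/k,1]$ and $r\in[1,1/v]$. Set $R=r^{2/3}v^{-1/3}$ and $L=\lceil k/R\rceil$.
>
> For each $i$, using fresh randomness throughout:
> 1. Run the scan of Algorithm 1 at level $1$ for at most $L$ draws. Let $W_i'$ be the number of draws divided by $k$.
> 2. Set $W_i''=0$ and draw uniform $V,V'$. If $Vp_i(\tau_i)<Rp(\tau_i)$:
>    - (a) Add the likelihoods of $\tau_i$ under $L$ uniformly drawn models, stopping early if the total reaches $V'p(\tau_i)$.
>    - (b) If it never does, run the scan at level $R$ from $y=Vp_i(\tau_i)$. Let $W_i''$ be its count divided by $Rk$.
>
> Return $\sum_i(W_i'+W_i'')g(\tau_i)$.

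**Theorem 3** (Most Targets). *Fix any reuse set, any inputs $v,r$ and any $\alpha\in(0,1)$. Apart from at most $\alpha k$ exceptions, every target with $v_t\le v$ satisfies the following.*

*(a) Algorithm 2 is unbiased, and serves $t$ with budget $10k(r+\ln k)/\alpha$ and error $32v^{2/3}r^{-1/3}/\alpha$.*

*(b) If $r=1$, Step 1 alone serves $t$ with budget $3k$ and error $18v^{2/3}/\alpha^2$.*

### 5.2 Lower Bounds

We first show that the factor $1/r$ in Theorem 2 cannot be improved.

**Theorem 4.** *For $1\le r\le k/14$, there is an instance with $|g|=1$ and $v_t=2/(k+1)$ for all $t$ in which, for every target, any procedure with budget $rk$ satisfies*
$$\mathbb E\big|\widehat{\nabla\mu}_t-\widehat{\nabla\mu}_t^{\rm MLR}\big|^2\ge\frac{v_t}{400r}.$$
*If the procedure is an unbiased weighting, its variance is at least $(1+\frac1{400r})v_t$.*

The next bounds apply to all procedures, including biased and nonlinear ones.

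**Theorem 5.** *There is an absolute constant $c_0>0$ such that every procedure has the following limitations.*

*(a) Let $\alpha\in(0,1)$, $11/(\alpha k)\le v\le1$ and $1\le r\le1/v$. In some instance, at least $(1-\alpha)k$ targets have $v_t\le v$ but are not served with budget $rk$ and error $c_0\alpha^3v^{2/3}r^{-1/3}$.*

*(b) Let $k\ge3$ and $r\ge1$. In some instance, a target with $v_t\le2/k$ is not served with budget $rk$ and error $c_0/r$.*

Take $v\asymp1/k$ in part (a). To guarantee the MLR error order individually for even one percent of the targets, a procedure needs $\Omega(k^2)$ entries. To guarantee it on average, $O(k)$ entries suffice.

All these instances are offline policy gradient problems. Let $p_j$ be the initial state density of a one-step model with an action $a\in\{0,1\}$. A logistic policy at parameter zero has score $a-\frac12$, so the reward $4(a-\frac12)g$ produces the scenario gradient $g$.

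## 6 Conclusion

When the target belongs to the history, a linear number of likelihood evaluations recovers the average MLR risk to any fixed relative accuracy, with no bias and no stored table. At the same cost, the loss for most individual targets can be of order $k^{1/3}$, and the loss for the worst target of order $k$. Three matters remain open: the factor $(\ln k)^{1/3}$ at intermediate budgets, the effect of learning policies from the reused trajectories, and the empirical performance of RLR.

# Appendices

## A Proof of Lemma 1

Put $T_l=VA^*+Y_l$. For real $z$, size-biasing gives $m\,\mathbb P(T_0<z)=\mathbb E\min(A,z_+)$. Hence, for $l\ge1$,

$$m\,\mathbb P(N\ge l)=\mathbb E\min\big(A_l,(\lambda-Y_{l-1})_+\big)=\mathbb E\big[\min(Y_l,\lambda)-\min(Y_{l-1},\lambda)\big].$$

Summing over $l\le L$, and then letting $L\to\infty$, proves (a). In particular, the points $T_l$ have intensity $dy/m$ on $[0,\infty)$.

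Next, write
$$N^2=\sum_{l:T_l<\lambda}\big(2\,\#\{l'\ge l:T_{l'}<\lambda\}-1\big).$$
Given $T_l$, the inner count has mean $U(\lambda-T_l)$. Therefore

$$m\,\mathbb EN^2=\int_0^\lambda(2U(y)-1)\,dy.\tag{4}$$

Lorden's inequality states that, for every $y\ge0$, the first partial sum $Y_l$ exceeding $y$ does so by at most $\mathbb EA^2/m$ in expectation. By Wald's identity, $U(y)\le y/m+\mathbb EA^2/m^2$. Substituting in (4) and subtracting $m(\mathbb EN)^2=\lambda^2/m$ proves (b).

Replacing each $A_l$ by $\min(A_l,a)$ can only increase $U$, and makes the overshoot at most $a$. Wald's identity and (4) then give (c). ∎

## B Proofs of Theorem 1 and Proposition 1

Fix $\tau$ with $S(\tau)>0$. Apply Lemma 1 with $A=p_J(\tau)$ and $\lambda=rp(\tau)$, so that $m=S/k$ and $\mathbb EA^2/m^2=k\kappa$. Write $\mathbb E_\tau$ for expectation in this renewal experiment. Choosing $i$ with probability $p_i/S$ makes $p_i(\tau)$ size-biased. Thus, for nonnegative or integrable $F$,

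$$\sum_i\mathbb EF(\tau_i,N_i)=\int S\,\mathbb E_\tau F(\tau,N).\tag{5}$$

For $W=N/(rk)$, the three parts of Lemma 1 give

$$\mathbb E_\tau W=\frac pS,\qquad S\operatorname{Var}_\tau W\le\frac{2p\kappa}r,\qquad S\,\mathbb E_\tau W^2\le\Big(1+\frac{2a}r\Big)\frac{p^2}{S^{(a)}}.\tag{6}$$

The last bound uses the cap $ap(\tau)$. Points with $p=0$ have $N=0$ and contribute nothing.

By (5) and (6), the estimator is unbiased and $\sum_i\mathbb EN_i=rk$. Evaluating $p(\tau_i)$ and $p_i(\tau_i)$ adds $2k$ evaluations.

The difference between RLR and MLR has mean zero and is a sum of $k$ independent terms. Its mean square is therefore at most the sum of their second moments, which is $\int S\|g\|^2\operatorname{Var}_\tau W\le\Delta(p)$. Likewise, the total variance of RLR is at most $\int S\|g\|^2\mathbb E_\tau W^2$. Both variance bounds now follow from (6).

For Proposition 1, the arithmetic–harmonic mean inequality gives
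$$\frac1{S^{(a)}}\le\frac1{k^2}\sum_j\Big(\frac1{p_j}+\frac1{ap}\Big).$$
Apply the last bound of Theorem 1 with $a=\sqrt r$. ∎

## C Proofs of Theorem 2 and Corollaries 1 and 2

Multiplying (3) by $2\Gamma^2/r$ and integrating gives $\sum_t\Delta(p_t)=\frac2r\sum_tM(p_t)$. Theorem 2 follows from Theorem 1.

For Corollary 1, let $S_k=\sum_{j\le k}p_j$ and $\kappa_k=\sum_{j\le k}p_j^2/S_k^2$. Wherever $p_j>0$,

$$\sum_{k=j}^K\frac{p_k}{S_k^2}\le\frac1{S_j}+\sum_{k=j+1}^K\Big(\frac1{S_{k-1}}-\frac1{S_k}\Big)\le\frac2{S_j}.$$

Since the learning rates are nonincreasing,

$$\sum_k\eta_kp_k\kappa_k=\sum_jp_j^2\sum_{k\ge j}\frac{\eta_kp_k}{S_k^2}\le2\sum_j\eta_j\frac{p_j^2}{S_j}.$$

Integrate against $2\Gamma^2/r$ and apply Theorem 1.

For Corollary 2, the map $p\mapsto\Delta(p)$ is linear, so exchangeability and (3) give $\mathbb E\Delta(p)=\frac2r\mathbb EM(p_1)$. Also $p^2\ge B^{-2}\sum_{b\le B}p_b^2$, so $\mathbb EM(p)\ge\mathbb EM(p_1)/B$. Apply Theorem 1 conditionally on the models, noting that each evaluation of $p$ costs $B$ entries. ∎

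## D Proofs of Lemma 2 and Theorem 3

*Proof of Lemma 2.* Fix $\tau$. Among the indices with $\rho_t\le u$, if there are any, let $t^*$ have the largest likelihood. Then
$$\sum_{t:\rho_t\le u}p_t\le\sum_j\min(p_j,p_{t^*})\le uS.$$
Integrate and use $\int S=k$. ∎

*Proof of Theorem 3.* Put $u=(rv)^{1/3}\le1$. Then
$$1\le R\le k,\qquad u^2=Rv,\qquad Ru=r,\qquad v\le u/R=v^{2/3}r^{-1/3}.$$

**Step 1: Exceptional targets.** By Lemma 2 and integration of the tail, the average over $t$ of $\int p_t\min(1/\rho_t,R)$ is at most $1+\ln R$. Two applications of Markov's inequality show that all but at most $\alpha k$ targets satisfy

$$\mathbb P_{p_t}(\rho_t\le u)\le\frac{2u}\alpha,\qquad\int p_t\min(1/\rho_t,R)\le\frac{2(1+\ln k)}\alpha.\tag{7}$$

Fix such a target with $v_t\le v$, and write $p=p_t$. Since $S^{(1)}=\rho_tS$,

$$H:=\int p\min\Big(1,\frac{Rp}{S^{(1)}}\Big)\le\frac{2u}\alpha+\frac{Rv}u\le\frac{3u}\alpha.$$

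**Step 2: The first stage.** Use the notation of Appendix B at a point with $p>0$. Let $e=\mathbb E_\tau(1-Y_L/p)_+$. Lemma 1(a) gives $S\,\mathbb E_\tau W'=p(1-e)$. Since
$$(1-Y_L/p)_+\le\prod_{l\le L}\big(1-\min(A_l/p,1)\big),$$
we have
$$e\le\Big(1-\frac{S^{(1)}}{kp}\Big)^L\le\exp\Big(-\frac{S^{(1)}}{Rp}\Big)\le\min\Big(1,\frac{Rp}{S^{(1)}}\Big).$$
Thus $\int pe\le H$.

Also $W'\le L/k\le2/R$. Combining this with (6) at level $1$ and $a=1$ gives
$$\int S\,\mathbb E_\tau(W')^2\le\int\min\Big(\frac{2p}R,\frac{3p^2}{S^{(1)}}\Big)\le\frac{3H}R.$$
The first stage therefore has mean squared error at most $3H/R+H^2$ and expected cost at most $3k$. For $r=1$ we have $u=1/R=v^{1/3}$, which proves (b).

**Step 3: The second stage.** Given $\tau$, the test in Step 2(a) of Algorithm 2 is passed with probability $\mathbb P(Y_L<V'p)=e$, independently of the level-$R$ scan. Skipping the test when $Vp_i\ge Rp$ changes nothing, because that scan then has count zero. By (6),
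$$S\,\mathbb E_\tau W''=pe,\qquad S\,\mathbb E_\tau(W'')^2\le e\Big(\frac{p^2}S+\frac{2p}R\Big).$$
Hence the full estimator is unbiased. Its total variance is at most
$$2\cdot\frac{3H}R+2\Big(v+\frac{2H}R\Big)\le\frac{32u}{\alpha R}.$$

**Step 4: Cost.** The level-$R$ scans cost $Rk\int pe\le3rk/\alpha$ in expectation. By Lemma 1(c), a test costs at most $U(p)\le2kp/S^{(1)}$ in expectation. It is run with probability $\min(1,Rp/p_i)$. As $S^{(R)}\le\min(S,RS^{(1)})$, all tests together cost at most
$$2k\int\frac{pS^{(R)}}{S^{(1)}}\le2k\int p\min(1/\rho_t,R)\le\frac{4k(1+\ln k)}\alpha,$$
by (7). Adding $3k$ for the first stage proves (a). ∎

## E Proof of Theorem 4

**Step 1: The instance.** Draw $q\sim{\rm Unif}(0,1)$, then independent ${\rm Bernoulli}(q)$ variables $z_1,\dots,z_k$, and an independent fair sign $\sigma$. Take the law of $(z,\sigma)$ as reference measure, and set $p_j=2z_j$ and $g=\sigma$. Trajectory $i$ has the reference law conditioned on $z_i=1$.

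With $|z|=\sum_jz_j$, the MLR weight is $z_t/|z|$. By symmetry,
$$v_t=\tfrac2k\,\mathbb P(|z|>0)=\tfrac2{k+1}.$$

**Step 2: Conditional variances.** Reveal all signs, and coordinate $t$ of every trajectory, for free. Given the procedure's random seed, the event that a particular transcript occurs only fixes certain coordinates of each trajectory. The trajectories thus remain independent given the transcript. The mean squared distance to MLR is therefore at least the sum of the expected conditional variances of the MLR weights.

Consider a trajectory $i\ne t$ with $z_t=1$. Suppose that $u_i\ge2$ of its coordinates are known and that $a_i$ of them equal one. Its latent variable $q_i$ is then ${\rm Beta}(a_i+1,u_i-a_i+1)$, with some mean $f_i$. The beta-binomial variance formula gives
$$\operatorname{Var}(|z|\mid\text{transcript})=(k+2)f_i(1-f_i)\varphi(u_i),\qquad\varphi(u)=\frac{k-u}{u+3}.$$

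Since $|1/x-1/y|\ge|x-y|/k^2$ on $[1,k]$, the conditional variance of $1/|z|$ is at least $k^{-4}$ times this quantity. Also $f_i(1-f_i)\ge\mathbb E[q_i(1-q_i)\mid\text{transcript}]$. With $\xi_i=q_i(1-q_i)z_t(\tau_i)$, the mean squared distance is at least
$$\frac{k+2}{k^4}\sum_{i\ne t}\mathbb E[\xi_i\varphi(u_i)].$$

**Step 3: Using the budget.** We have $\xi_i\le1/4$, $\mathbb E\xi_i=\int_0^12q^3(1-q)\,dq=1/10$ and $\sum_{i\ne t}\mathbb E(u_i-2)\le rk$. The $\xi$-weighted mean of the $u_i$ is therefore at most
$$2+\frac{10rk}{4(k-1)}\le7r.$$
The function $\varphi$ is convex and decreasing, and $\varphi(7r)\ge k/(20r)$. Jensen's inequality gives the lower bound
$$\frac{(k+2)(k-1)}{10k^4}\cdot\frac k{20r}\ge\frac1{200rk}\ge\frac{v_t}{400r}.$$

For an unbiased weighting, independence of the signs makes the mean squared distance equal to the last sum in (2). This proves the variance bound. ∎

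## F Proof of Theorem 5

**Step 1: A family of instances.** Take $s\ge2$ *narrow* models and $b=k-s\ge1$ *broad* models. Divide the broad models into $G$ groups of size at most $n_0=\lceil b/G\rceil$. Fix $\beta\in(0,1]$ and $h\in[0,1/4]^G$.

The sample space has a common cell of measure one, on which $g=0$. It also has a cell $(\gamma,\sigma,E)$ for each group $\gamma$, sign $\sigma=\pm1$ and set $E$ of one or two narrow models. On that cell $g=\sigma$. With $q=\frac12-\sigma h_\gamma\in[\frac14,\frac34]$, the cell has measure
$$\frac{1-q}{2G}\ \text{ if }|E|=1,\qquad\frac q{2G(s-1)}\ \text{ if }|E|=2.$$

Narrow model $j$ has density one on the cells with $j\in E$ and zero elsewhere. This density integrates to one.

The cells with given $(\gamma,\sigma)$ have total measure $\frac s{2G}(\frac34+\frac{\sigma h_\gamma}2)$. Those of group $\gamma$ thus have measure $Z=3s/(4G)$, which does not depend on $h$. A broad model $t$ in group $\gamma$ has density $1-\beta$ on the common cell, $\beta/Z$ on the cells of its group, and zero elsewhere. Since $S\ge1$ on the cells of the group,

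$$\nabla\mu_t=\frac{2\beta h_\gamma}3,\qquad v_t\le\frac{1-\beta}b+\frac{4G\beta^2}{3s}.\tag{8}$$

**Step 2: Information per request.** Let $h$ and $h'$ differ only in coordinate $\gamma$, by at most $\delta$. Reveal for free the cell of every broad trajectory and the pair $(\gamma,\sigma)$ of every narrow trajectory. These pairs are uniform under every $h$.

Cell probabilities change by a relative amount of at most $4\delta$. Bounding Kullback–Leibler (KL) divergence by $\chi^2$ divergence, the free information contributes at most $16n_0\beta\delta^2$.

The only informative requests now ask whether a narrow model $j\ne i$ belongs to the set $E$ of narrow trajectory $i$. A positive answer determines $E$. After $u\le s-2$ distinct negative answers, the next answer is positive with probability
$$\pi=\frac q{s-1-qu}.$$
Let $\pi'$ be the corresponding probability under $h'$. Since $q,q'\in[\frac14,\frac34]$,
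$$|\pi-\pi'|\le\frac{16\delta}{s-1},\qquad\pi'\ge\frac1{4(s-1)},\qquad1-\pi'\ge\frac14.$$
Each request therefore contributes KL divergence at most
$$\frac{(\pi-\pi')^2}{\pi'(1-\pi')}\le\frac{4096\,\delta^2}{s-1}.$$

Suppose that the procedure makes at most $rk$ requests in expectation under $h$. The chain rule bounds the divergence between the two transcript laws by $4096\,\delta^2I$, where
$$I=n_0\beta+\frac{rk}{s-1}\ge1.$$
Choose $\delta^2=1/(8192I)$, so that $\delta<1/4$. By Pinsker's inequality, the total variation distance is at most $1/2$.

**Step 3: Few broad targets are served.** Restrict each $h_\gamma$ to the grid $\{\delta/D,2\delta/D,\dots,\delta\}$, for an integer $D\ge2$. Fix a broad target in group $\gamma$ and all other coordinates of $h$. By (8), two distinct grid values give gradients that differ by at least $d=2\beta\delta/(3D)$.

If the budget is respected at both values, the two probabilities of an error of at least $d/2$ sum to at least $1/2$. One of the two mean squared errors is then at least $d^2/16$, which exceeds
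$$\varepsilon_0=\frac{10^{-6}\beta^2}{D^2I}.$$
So the target is served with budget $rk$ and error $\varepsilon_0$ for at most one grid value. Averaging over $h$ yields an instance in which at most $b/D$ broad targets are served.

**Step 4: Choice of parameters.** For (b), take $s=k-1$, $G=\beta=1$ and $D=2$. In the resulting instance the single broad target is not served. By (8), $v_t\le\frac4{3(k-1)}\le\frac2k$. Also $I\le4r$, so $\varepsilon_0\ge10^{-6}/(16r)$.

For (a), take
$$s=\lceil\alpha k/4\rceil,\qquad\beta=(rv)^{1/3},\qquad G=\Big\lfloor\frac{\alpha kv}{11\beta^2}\Big\rfloor,\qquad D=\lceil2/\alpha\rceil.$$
The hypotheses give $G\ge1$ and $\alpha k\ge11$. Hence $s\le\alpha k/2$ and $s-1\ge\alpha k/8$. By (8), every broad target satisfies
$$v_t\le\frac2k+\frac{16v}{33}\le v.$$

Moreover $n_0\le1+22\beta^2/(\alpha v)$ and $\beta^3=rv$, so $I\le31r/\alpha$. As $D\le3/\alpha$,
$$\varepsilon_0\ge\frac{10^{-6}}{279}\,\alpha^3v^{2/3}r^{-1/3}.$$
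At least $b(1-1/D)\ge(1-\alpha/2)^2k\ge(1-\alpha)k$ broad targets are not served. Both parts hold with $c_0=10^{-9}$. ∎
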